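# Differentiable Canonicalized Models: Structure, Dimension, and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting a point cloud before applying a base function is a standard way to obtain permutation invariance. Tahmasebi and Jegelka (2025a) gave boundary conditions under which such a model is end-to-end $C^k$. We determine what these conditions imply, and find a sharp transition at $k=1$. For a smooth base function, one end-to-end derivative forces bounded mixed derivatives in all $n$ points at once. Under mean-field bounds of order $s$ on the base function, differentiable models on $n$ points in $\mathbb R^d$ can then be learned from $N$ samples at the rate $N^{-2s/(2s+d)+o(1)}$, uniformly in $n$ and in the input distribution. This exponent is optimal even for full group averaging, whereas continuity alone cannot beat $N^{-2/3}$. We also solve the conditions for polynomial base functions, for every degree, order of regularity, and number of points. The solution shows that the $C^k$ splines on the braid arrangement form a free module, and gives the dimension of every spline space on the barycentric subdivision of a simplex.

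## 1 INTRODUCTION

A canonicalized model has the form $F=f\circ\pi$, where $\pi$ picks one representative of each orbit and $f$ is a base function (Kaba et al., 2023). For permutations of a point cloud, $\pi$ usually sorts the points by a key. One evaluation of $f$ then replaces the $n!$ evaluations used in group averaging.

Sorting is not differentiable for $d=1$, and no canonicalization is continuous for $d\ge2$ (Dym et al., 2024). Tahmasebi and Jegelka (2025a) observed that $F$ can nevertheless be regular, and characterized this by conditions on $f$. Their work raises two further questions. The first is how much of a function class survives the conditions, which they examined for linear functions, quadratics, and kernel features. The second is whether regularity brings the generalization guarantees of group averaging. The route they suggest uses Sobolev embedding, and so needs more than $nd/2$ derivatives.

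We answer both questions for sorting. Our contributions are as follows.

- **Mixed smoothness** (Section 4.1). If $f$ is smooth and $F$ is $C^1$, then $F$ can be differentiated once in every point simultaneously, with the same bounds as $f$. In particular, sorting cannot raise the interaction order of the base function.

- **Generalization** (Section 4.2). One end-to-end derivative gives the minimax exponent of group averaging, with constants independent of $n$. This holds for arbitrarily smooth base classes and for discontinuous $\pi$. It fails if $F$ is only continuous, even when $\pi$ is continuous.

- **Exact dimension** (Sections 4.3 and 4.4). We find all leading terms of polynomials that satisfy the conditions. For example, for $d=1$ and $n\ge D\ge1$, the $\binom{n+D-1}{D}$-dimensional space of forms of degree $D$ is cut by differentiability to dimension exactly $2^{D-1}$.

## 2 RELATED WORK

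The statistical gain of group averaging was computed by Tahmasebi and Jegelka (2023) and compared with canonicalization by Tahmasebi and Jegelka (2025b). Sverdlov et al. (2026) relate generalization bounds to the regularity of $\pi$ itself. In our setting the deciding property is the regularity of $f\circ\pi$. Bounds uniform in the number of points are known for fully invariant polynomials and kernels (Bachmayr et al., 2021; Díaz et al., 2025), and Weimar (2012) studies symmetric tensor-product spaces. Our base functions need not be invariant.

Yserentant (2004) showed that pairwise singularities of electronic wave functions are compatible with high mixed smoothness. Theorem 1 is a phenomenon of the same kind. To turn it into a learning rate, we use the anchored decomposition (Kuo et al., 2010) and sparse-grid estimates (Dũng et al., 2018).

For splines on the braid arrangement, the dimension was known in the continuous case (Billera, 1989), in the plane (Schumaker, 1979), and for $C^1$ splines in three dimensions (Hangelbroek et al., 2004). Sorokina and Worsey (2008) treat $C^1$ quadratics in any dimension. The closest result covering all dimensions and all orders is due to Schenck (2014). It concerns the Alfeld split, which has $n$ cells rather than $n!$. Imposing our divisibility conditions for all transpositions, instead of adjacent ones, gives the smaller ring of quasi-invariants (Etingof and Ginzburg, 2002). We know of no earlier formula for general $n$ and $k$ in our setting.

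Our algebraic proofs adapt the diamond lemma (Bergman, 1978), the distributivity argument for quadratic algebras (Polishchuk and Positselski, 2005), and the spline complexes of Billera (1988) and Schenck (1997).

## 3 PROBLEM STATEMENT

### 3.1 Preliminaries

A point cloud is $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, with $n\ge2$. For $w\in S_n$, write $x_w=(x_{w(1)},\dots,x_{w(n)})$. Let $\tau_p$ be the transposition of $p$ and $p+1$. In a multi-index $\alpha=(\alpha_1,\dots,\alpha_n)$, the entry $\alpha_i\in\mathbb N_0^d$ refers to the point $x_i$.

A *key* is a continuous function $\kappa:\mathbb R^d\to\mathbb R$ whose level sets have Lebesgue measure zero. Coordinates, norms, and nonconstant analytic scores are keys. Throughout, $\pi$ is a permutation-invariant map that reorders the points so that their keys are nondecreasing. Ties may be broken by any rule. Lexicographic sorting is an instance in which $\kappa$ is the first coordinate.

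The *chambers*
$$C_w=\{x:\kappa(x_{w(1)})<\dots<\kappa(x_{w(n)})\}$$
are open, and their union has full measure. On $C_w$, the model $f\circ\pi$ equals $f_w(x):=f(x_w)$.

**Definition 1** (Admissibility). A base function $f\in C^\infty((\mathbb R^d)^n)$ is *$k$-admissible* if $f\circ\pi\in C^k$.

### 3.2 Continuity, Differentiability, and Complexity

Every smooth invariant function is admissible, but there are many others. We study the following question.

> How large is the class of $k$-admissible models, and for which $k$ is it as easy to learn as the class of invariant functions?

**Example 1** (Continuity). For $d=1$ and ordinary sorting, every smooth $f$ is $0$-admissible. The function $f(x)=x_n$ reads one coordinate, yet $f\circ\pi=\max_i x_i$ is not a sum of functions of fewer than $n$ coordinates.

**Example 2** (Differentiability). The non-invariant polynomial $\sum_{i<j}(x_j-x_i)^3$ is $2$-admissible, with model $\sum_{i<j}|x_i-x_j|^3$. For lexicographic sorting of planar points $(t_i,y_i)$, the polynomial $\sum_{i<j}(t_j-t_i)^2(y_j-y_i)$ is $1$-admissible. In both cases, pairwise interactions remain pairwise after sorting.

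## 4 MAIN RESULTS

### 4.1 Mixed Smoothness

**Theorem 1** (Mixed smoothness). *Let $f$ be $k$-admissible and $F=f\circ\pi$. If $|\alpha_i|+|\alpha_j|\le k+1$ for all $i\ne j$, then, in the sense of distributions,*
$$\partial^\alpha F=\sum_{w\in S_n}\mathbf 1_{C_w}\,\partial^\alpha f_w. \tag{1}$$
*In particular, $\partial^\alpha F$ is a locally bounded function.*

For $k=0$, the theorem permits one derivative in total. For $k=1$, it permits one derivative in each of the $n$ points.

**Corollary 2** (Interaction order). *Suppose $f$ is $1$-admissible and is a sum of smooth functions of at most $r$ points each. Then there are symmetric $C^1$ functions $\phi_0,\dots,\phi_r$ such that*
$$f(\pi(x))=\sum_{I\subseteq[n],\ |I|\le r}\phi_{|I|}(x_I).$$
*This applies to every $1$-admissible polynomial of degree at most $r$.*

Thus the model is an $r$-ary Janossy pooling (Murphy et al., 2019). Appendix A proves both statements.

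*Remark 1.* The bound $k+1$ cannot be raised in general, as $|x_1-x_2|^{k+1}$ shows for even $k$.

*Remark 2.* For $k=2m-1$, Theorem 1 places $F$ in the tensor-product Sobolev space $H^m([0,1]^d)^{\otimes n}$. This is a reproducing kernel Hilbert space when $m>d/2$. Hence $d+1$ end-to-end derivatives suffice for membership in such a space, for every $n$.

### 4.2 Generalization

Let $Q=[0,1]^d$, and fix an integer $s\ge1$ and a constant $L>0$. Let $\mathcal B_n$ consist of the smooth $f$ such that
$$\sup_{Q^n}|\partial^\alpha f|\le (L/n)^{\#\{i:\ \alpha_i\ne0\}}\qquad\text{whenever }\max_i|\alpha_i|\le s. \tag{2}$$
This is a mean-field normalization, in which each point has influence of order $1/n$. It imposes no symmetry. For suitable $L$, it holds for all convex combinations of units $\sin\big(b+\frac1n\sum_i g_i(x_i)\big)$ with position-dependent features $g_i$ bounded in $C^s$. It also holds for small multiples of the functions in Example 2 divided by $n^2$.

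We observe $N$ independent pairs $(X,F(X)+\xi)$, where $X\sim\mu$ and $\xi$ is independent standard Gaussian noise. Define
$$R_k(n,N)=\inf_{\widehat F}\ \sup_{\mu,F}\ \mathbb E\|\widehat F-F\|_{L^2(\mu)}^2 .$$
The supremum is over all probability measures $\mu$ on $Q^n$ and all $F=f\circ\pi$ with $f\in\mathcal B_n$ $k$-admissible.

**Theorem 3** (One derivative gives the rate of group averaging). *For every $\delta>0$ there are $c,C>0$, depending only on $d,s,L,\delta$, with the following properties.*

*(a) For every key, every $k\ge1$, and all $n,N$,*
$$c\,N^{-\frac{2s}{2s+d}}\le R_k(n,N)\le C\,N^{-\frac{2s}{2s+d}+\delta}.$$
*The lower bound already holds for the invariant members of $\mathcal B_n$.*

*(b) For lexicographic sorting and $n\ge N^{1/3}$, we have $R_0(n,N)\ge c\,N^{-2/3}$.*

Appendix B contains the proof.

*Remark 3.* Group averaging maps $\mathcal B_n$ onto its invariant members, so (a) compares the two methods on the same base class. Their common exponent is that of regression on a single point. For $s>d$, part (b) shows that $k=1$ is the least order that achieves it uniformly in $n$.

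### 4.3 Admissible Polynomials

We now take the keys to be coordinates and allow more general data. The input is $(t,y)\in\mathbb R^n\times Y$, where $Y$ is any finite-dimensional real representation of $S_n$, and $\pi$ is any canonicalization that sorts $t$. Point clouds correspond to $Y=(\mathbb R^{d-1})^n$.

The *leading term* of $f=\sum_a t^af_a(y)$ is the nonzero term with lexicographically largest $a\in\mathbb N_0^n$.

**Definition 2** (Allowed exponents). A position $p\in[n-1]$ of $a$ is

- *forbidden* if $a_p<a_{p+1}$ and $2a_p<k$;
- *tied* if it is not forbidden, $a_p\le a_{p+1}$, and $2a_p\le k$;
- *free* otherwise.

The exponent $a$ is *allowed* if it has no forbidden position. Let $W_a\le S_n$ be generated by the $\tau_p$ at its tied positions.

**Theorem 4** (Admissible polynomials). *Let $k\ge0$. A nonzero term $t^ah(y)$ is the leading term of a $k$-admissible polynomial if and only if $a$ is allowed and $h$ is $W_a$-invariant. Consequently, the $k$-admissible forms of degree $D$ have dimension*
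$$\sum_{a\text{ allowed},\ |a|\le D}\dim\big(\mathbb R[Y]_{D-|a|}\big)^{W_a}. \tag{3}$$

Appendix C contains the proof.

### 4.4 Splines

Let $\mathcal S_n^k$ be the space of all $C^k$ functions on $\mathbb R^n$ that are polynomial on each chamber $x_{w(1)}<\dots<x_{w(n)}$. Its invariant members are the $k$-admissible polynomial models for ordinary sorting. For $\sigma\in S_n$, define
$$\deg_k\sigma=\Big\lceil\frac{k+1}2\Big\rceil\,\#\{i:\sigma(i)>i\}+\Big\lfloor\frac{k+1}2\Big\rfloor\,\#\{i:\sigma(i)<i\}.$$

**Theorem 5** (Freeness). *For all $n$ and $k\ge0$, there are homogeneous splines $b_\sigma\in\mathcal S_n^k$ of degrees $\deg_k\sigma$, $\sigma\in S_n$, such that every element of $\mathcal S_n^k$ is uniquely $\sum_\sigma g_\sigma b_\sigma$ with polynomial coefficients $g_\sigma$. In particular,*
$$\sum_{D\ge0}\dim(\mathcal S_n^k)_D\;q^D=\frac{\sum_{\sigma\in S_n}q^{\deg_k\sigma}}{(1-q)^n}. \tag{4}$$

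Appendix D contains the proof. For $k=0$, the numerator is the Eulerian polynomial. For odd $k$, it counts permutations by the number of points they move.

## 5 EXAMPLES AND APPLICATIONS

### 5.1 Sort

Take $Y=0$, $k\ge1$, and $m=\lceil k/2\rceil$. An allowed exponent is a sequence of entries at least $m$, followed by a nonincreasing sequence of entries less than $m$. For $n\ge D$, the dimension (3) is therefore the coefficient of $q^D$ in
$$\frac{1-q}{1-q-q^m}\prod_{j=1}^{m-1}\frac1{1-q^j}.$$

| Requirement | Dimension in degree $D=1,2,3,\dots$ |
|---|---|
| $C^0$ | $\binom{n+D-1}{D}$ |
| $C^1$ or $C^2$ | $1,2,4,8,16,32,\dots$ (powers of two) |
| $C^3$ or $C^4$ | $1,2,3,5,8,13,\dots$ (Fibonacci numbers) |
| Invariant $f$ | $1,2,3,5,7,11,\dots$ (partition numbers) |

In particular, every $1$-admissible quadratic is invariant. This corrects the quadratic example in Section 5.1 of Tahmasebi and Jegelka (2025a).

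Differentiability also has a cost. By Corollary 2, a $1$-admissible polynomial model of degree $D$ agrees on $\{0,1\}^n$ with an ordinary polynomial of degree at most $D$. Approximating majority within $1/3$ requires degree $\Omega(n)$ (Paturi, 1992). So for odd $n$ the median, which has a continuous model of degree one, needs degree $\Omega(n)$ for a differentiable $1/3$-approximation on $[0,1]^n$.

### 5.2 Point Clouds

For lexicographic sorting with $d\ge2$, $k=1$, and $n\ge D$, formula (3) is the coefficient of $q^D$ in
$$\frac1{1-q(1-q)^{-d}}\ \prod_{j\ge1}(1-q^j)^{-\binom{j+d-2}{j}}.$$
The first factor counts sequences of one-point monomials that contain the key. The second counts multisets of nonconstant one-point monomials that do not.

### 5.3 Graphs

For weighted undirected graphs on $n\ge3$ vertices, the degree vector is an equivariant linear map onto $\mathbb R^n$. Sorting vertices by degree thus fits Section 4.3, with $Y$ the kernel of this map.

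For $k\ge1$, an allowed exponent with $|a|\le D$ vanishes after position $D$, so $W_a$ contains all permutations of the later positions. These permutations have a number of orbits on $[n]^{2D}$ that is bounded in terms of $D$. Hence (3) is again bounded independently of $n$.

### 5.4 Barycentric Subdivision

The chambers cut the simplex $\{x\ge0:\sum_i x_i=1\}$ into its barycentric subdivision. By homogenization, the $C^k$ splines of degree at most $D$ on this subdivision have dimension
$$\sum_{\sigma:\ \deg_k\sigma\le D}\binom{D-\deg_k\sigma+n-1}{n-1}.$$
For $k=1$ and $D=2$ this is $n^2$, the dimension of the Powell–Sabin element.

## 6 CONCLUSION AND FUTURE DIRECTIONS

For models that sort their input, the first end-to-end derivative changes the size of the function class. It bounds interaction orders, makes polynomial dimensions independent of the number of points, and gives the learning exponent of group averaging.

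Three questions remain. Our estimator minimizes over a net, and we have not given an efficient algorithm with the same rate. We have not determined the subpolynomial factor in Theorem 3(a). Finally, Theorem 1 uses the fact that a key depends on one point, so it does not cover learned keys that depend on the whole cloud.

# Supplementary Materials

## A Proofs of Theorem 1 and Corollary 2

Theorem 1 is a special case of the following local statement.

**Lemma 1.** *Let $U$ be $\mathbb R^d$ or an open cube, and let $n\ge1$. Suppose $F\in C^k(U^n)$ agrees on each $C_w\cap U^n$ with some $f_w\in C^\infty((\mathbb R^d)^n)$. Then (1) holds on $U^n$ whenever $|\alpha_i|+|\alpha_j|\le k+1$ for all $i\ne j$.*

*Proof.* Let $G_\alpha$ be the right side of (1). We induct on $|\alpha|$, the case $\alpha=0$ being clear. Write $\alpha=\beta+e$, where $e$ is a coordinate direction of the point $x_j$. Then $\partial^\beta F=G_\beta$ by induction, and
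$$|\beta_i|+|\beta_j|\le k\qquad\text{for all } i\ne j. \tag{5}$$

By Fubini's theorem, almost every line parallel to $e$ has two properties. The keys of the $n-1$ fixed points are distinct, and the closed set $Z$ on which $x_j$ ties with one of them is null. Fix such a line. We claim that $G_\beta$, restricted to the complement of $Z$ in the line, has a limit at each $x\in Z$.

At $x$, the point $x_j$ ties with exactly one point $x_i$. At most two chambers $C_w,C_{w'}$ meet a small neighborhood of $x$, and they differ in the order of $i$ and $j$. If only one of them accumulates at $x$ along the line, the claim is clear.

Otherwise, put $g=f_w-f_{w'}$. Let $x'$ be obtained from $x$ by any small displacement of the points other than $x_i,x_j$. The order of $i$ and $j$ does not depend on the displaced points, so both chambers also accumulate at $x'$. Since $F$ is $C^k$, the $k$-jet of $g$ vanishes at $x'$. By (5),
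$$\partial_{x_i}^{\beta_i}\partial_{x_j}^{\beta_j}g(x')=0 .$$
This identity can be differentiated any number of times in the displaced points. Hence $\partial^\beta g(x)=0$, which proves the claim.

Thus $G_\beta$ extends continuously along the line, and at each point it equals one of the finitely many smooth functions $\partial^\beta f_w$. Near any point, continuity allows only those branches that agree with it at that point. Its Dini derivatives are therefore locally bounded, so it is locally Lipschitz. Its derivative off $Z$ is $G_\alpha$. Integration by parts on lines and Fubini's theorem give $\partial^eG_\beta=G_\alpha$. □

*Proof of Corollary 2.* Fix $o\in\mathbb R^d$. For $0\le j\le n$, define the symmetric function
$$\phi_j(u_1,\dots,u_j)=\sum_{J\subseteq[j]}(-1)^{j-|J|}F(o,\dots,o,u_J). \tag{6}$$
It vanishes when any argument equals $o$. Möbius inversion and the symmetry of $F$ give
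$$F(x)=\sum_{I\subseteq[n]}\phi_{|I|}(x_I). \tag{7}$$

By Theorem 1, differentiating $F$ once in each of $r+1$ distinct points gives zero. Mixed differences in $r+1$ distinct points therefore vanish for every mollification of $F$, and hence for $F$. So $\phi_j=0$ for $j>r$. □

## B Proof of Theorem 3

Let $H(\mathcal A,\epsilon)$ be the logarithm of the covering number of $\mathcal A$ in the supremum norm. Fix $\theta>1$. Constants $C$ depend only on $d,s,L,\theta$ and may change between occurrences.

Let $\mathcal W_{b,r}$ be the set of functions, smooth near $Q^r$, that satisfy $|\partial^\alpha g|\le1$ on $Q^r$ whenever $\max_i|\alpha_i|\le b$. We need a sparse-grid estimate with explicit dependence on $r$.

**Lemma 2.** *For $1\le b\le s$, $r\ge1$, and $\epsilon>0$, we have $H(\mathcal W_{b,r},\epsilon)\le C^r\epsilon^{-\theta d/b}$.*

*Proof.* Let $P_l$ replace a function on $Q$, on each dyadic cube of side $2^{-l}$, by its Taylor polynomial of degree $b-1$ at the center. Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$. Then $\Delta_l$ has rank at most $C2^{dl}$, and $\|\Delta_lg\|_\infty\le C2^{-bl}\|g\|_{C^b}$.

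Apply these operators in each of the $r$ points. Every $g\in\mathcal W_{b,r}$ becomes a uniformly convergent sum $\sum_{l\in\mathbb N_0^r}g_l$. The term $g_l$ lies in a fixed space of dimension at most $C^r2^{d|l|}$ and has norm at most $C^r2^{-b|l|}$.

Set $\nu=\theta d/b$, and choose $\eta>0$ with $\nu(b-\eta)>d$. In dimension $M$, a ball of radius $\rho$ has entropy at most $M\log(1+2\rho/\epsilon')$ at scale $\epsilon'$, and entropy zero if $\rho\le\epsilon'$. In both cases the entropy is at most $CM(\rho/\epsilon')^\nu$.

Cover the $l$-th term at scale $\epsilon(1-2^{-\eta})^r2^{-\eta|l|}$. These scales sum to $\epsilon$, and the total entropy is at most
$$C^r\epsilon^{-\nu}\sum_{l\in\mathbb N_0^r}2^{(d-\nu(b-\eta))|l|}\le C^r\epsilon^{-\nu}.\qquad\square$$

**Part 1 (One function per interaction order).** Let $o$ minimize $\kappa$ on $Q$, and use the expansion (6)–(7). Fix $1\le r\le n$ and put $g(u)=f(o,\dots,o,u_1,\dots,u_r)$. For $\gamma\in[d]^r$, write $\partial_\gamma=\prod_{i=1}^r\partial/\partial u_{i,\gamma_i}$.

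For almost every $u\in Q^r$, all keys $\kappa(u_i)$ exceed $\kappa(o)$. By continuity, $F(o,\dots,o,u)=g(u_w)$ on the part of the $r$-point chamber $C_w$ inside the open cube. The other terms of (6) omit a variable, so $\partial_\gamma$ kills them. Lemma 1, applied to $r$ points, now gives
$$\max_\gamma\|\partial_\gamma\phi_r\|_{L^\infty(Q^r)}\le\max_\gamma\|\partial_\gamma g\|_{L^\infty(Q^r)}. \tag{8}$$
This holds for every $1$-admissible $f$, including differences of such functions.

Let $\mathcal K_r$ consist of the continuous functions on $Q^r$ that vanish when any argument equals $o$ and whose weak derivatives $\partial_\gamma$ are bounded by one. We claim that $\mathcal K_r$ lies in the uniform closure of $d^r\mathcal W_{1,r}$.

Given $\phi\in\mathcal K_r$, contract its argument slightly toward the center of $Q^r$ and mollify. This yields smooth $\tilde\phi\to\phi$ with $|\partial_\gamma\tilde\phi|\le1$. Let $E_i$ substitute $o$ for $u_i$. Then $\prod_i(1-E_i)\tilde\phi\to\phi$ uniformly. Integrating along the segment from $o$ to each undifferentiated argument shows that these functions lie in $d^r\mathcal W_{1,r}$. The claim and Lemma 2 give
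$$H(\mathcal K_r,\epsilon)\le C^r\epsilon^{-\theta d}. \tag{9}$$

**Part 2 (Entropy of one order).** Let $\Phi_r$ be the set of functions $(n/L)^r\phi_r$ arising from $1$-admissible $f\in\mathcal B_n$, and put $\nu=\theta d/s$. We show that
$$H(\Phi_r,\epsilon)\le C^{r+1}\epsilon^{-\nu}\qquad\text{for all }\epsilon>0. \tag{10}$$

For $r=0$, this holds because $\Phi_0\subseteq[-1,1]$. For $s=1$, (2) and (8) give $\Phi_r\subseteq\mathcal K_r$, and (9) applies.

For $s\ge2$, each of the $d^r$ functions $(n/L)^r\partial_\gamma g$ lies in $\mathcal W_{s-1,r}$ by (2). Lemma 2 splits the base functions into at most $\exp\big(C^r\epsilon_1^{-\theta d/(s-1)}\big)$ groups, within which these functions differ by at most $\epsilon_1$. By (8), each group maps into a translate of $\epsilon_1\mathcal K_r$. By (9), that translate has entropy at most $C^r\epsilon_2^{-\theta d}$ at scale $\epsilon_1\epsilon_2$. Taking $\epsilon_1=\epsilon^{(s-1)/s}$ and $\epsilon_2=\epsilon^{1/s}$ proves (10).

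**Part 3 (Upper bound).** An error $\epsilon_r$ in $\Phi_r$ changes (7) by at most
$$\binom nr(L/n)^r\epsilon_r\le \frac{L^r}{r!}\,\epsilon_r .$$
Choose $\epsilon_r=\epsilon\,2^{-r-1}r!\,L^{-r}$. The class of all $1$-admissible models from $\mathcal B_n$ then has entropy, at scale $\epsilon$, at most
$$\epsilon^{-\nu}\sum_{r\ge0}C^{r+1}\Big(\frac{2^{r+1}L^r}{r!}\Big)^{\nu}\le C\epsilon^{-\nu}.$$
This bound does not depend on $n$ or $\kappa$.

Take a $2\epsilon$-net $\mathcal N$ inside the class with $\log|\mathcal N|\le C\epsilon^{-\nu}$. For functions bounded by one and standard Gaussian noise, least squares over a finite class $\mathcal N$ has risk at most
$$C\Big(\min_{G\in\mathcal N}\|G-F\|_{L^2(\mu)}^2+\frac{1+\log|\mathcal N|}{N}\Big)$$
(Schmidt-Hieber, 2020, Lemma 4). With $\epsilon=N^{-1/(2+\nu)}$, this is at most $CN^{-2/(2+\nu)}$. Taking $\theta$ close to one proves the upper bound in (a).

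**Part 4 (Lower bounds).** Put $c_0=\min(1,L)$.

For (a), take $f(x)=\frac{c_0}n\sum_i h(x_i)$ with $h$ smooth and $\|h\|_{C^s}\le1$, and let $\mu$ be uniform on the diagonal $x_1=\dots=x_n$. This is ordinary $d$-dimensional regression of smoothness $s$, whose minimax risk is at least $cN^{-2s/(2s+d)}$ (Stone, 1982).

For (b), let $t_i$ be the first coordinate of $x_i$. Every $f=\frac{c_0}n\sum_i\lambda_it_i$ with $|\lambda_i|\le1$ lies in $\mathcal B_n$. It is $0$-admissible because order statistics are continuous.

Put $M=\lceil N^{1/3}\rceil\le n$ and $b=\lfloor n/M\rfloor\ge n/(2M)$. Let $x^{(j)}$ have $jb$ points at $(1,0,\dots,0)$ and the rest at the origin. Let $\mu$ be uniform on $x^{(1)},\dots,x^{(M)}$.

We have $F(x^{(0)})=0$, and the increments $F(x^{(j)})-F(x^{(j-1)})$ can be chosen independently in $[-c_0b/n,\,c_0b/n]$. So the values of $F$ on the support of $\mu$ realize every vector in $\{0,c_0/(2M)\}^M$. Changing one entry changes the law of the sample by Kullback–Leibler divergence $Nc_0^2/(8M^3)\le1/8$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator misses a constant fraction of the entries in expectation, for some such vector. The risk is therefore at least $cM^{-2}$, which proves (b). □

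## C Proof of Theorem 4

For a subspace $A$ of a finite-dimensional space with an ordered basis, let $\operatorname{in}A$ be the set of leading, meaning largest, basis elements of its nonzero vectors. Then $|\operatorname{in}A|=\dim A$. The following is a linear-algebra form of the diamond lemma.

**Lemma 3.** *Let $M_1,\dots,M_r$ be subspaces of $M$. If $\operatorname{in}(M_p\cap M_{p'})=\operatorname{in}M_p\cap\operatorname{in}M_{p'}$ for all $p,p'$, then $\operatorname{in}\bigcap_pM_p=\bigcap_p\operatorname{in}M_p$.*

*Proof.* Counting dimensions turns the hypothesis into
$$\operatorname{in}(M_p+M_{p'})=\operatorname{in}M_p\cup\operatorname{in}M_{p'}. \tag{11}$$
Let $M_{<v}$ be the span of the basis elements below $v$. Given $u\in\bigcap_p\operatorname{in}M_p$, we descend through the basis while maintaining a vector $f$ with leading element $u$ and $f\in M_p+M_{<v}$ for all $p$. Start with $f=v=u$.

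Let $v'$ be the next element below $v$. For each $p$ there is a scalar $c_p$ with $f+c_pv'\in M_p+M_{<v'}$. If $v'\in\operatorname{in}M_p$, every scalar works. If $v'$ lies in neither $\operatorname{in}M_p$ nor $\operatorname{in}M_{p'}$, then
$$(c_p-c_{p'})v'\in M_p+M_{p'}+M_{<v'},$$
and (11) forces $c_p=c_{p'}$. So one scalar works for all $p$. At the end of the descent, $f\in\bigcap_pM_p$. The other inclusion is immediate. □

**Part 1 (Divisibility).** Polynomials on the chambers glue to a $C^k$ function if and only if their difference across each wall $t_i=t_j$ is divisible by $(t_i-t_j)^{k+1}$. Necessity holds because a wall contains an open subset of its hyperplane. For sufficiency, the closed chambers containing a point are connected by walls through that point. Their $k$-jets therefore agree there, and the piecewise derivatives glue continuously. Integration along segments shows that they are the derivatives of the glued function.

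At a tie, $f\circ\pi$ takes the value of one of the adjacent pieces. By symmetry, $f$ is therefore $k$-admissible exactly when
$$(t_p-t_{p+1})^{k+1}\ \text{ divides }\ f-\tau_pf\qquad(1\le p<n). \tag{12}$$

Let $E$ be any finite-dimensional real representation of $S_n$, and put $M=\mathbb R[t]_D\otimes E$ with the diagonal action. Let $M_p$ be the subspace satisfying the $p$-th condition in (12). For $|a|=D$, let $L_a(E)\subseteq E$ consist of the coefficients of $t^a$ in those elements of $\bigcap_pM_p$ that contain no larger exponent. We prove that
$$L_a(E)=\begin{cases}E^{W_a}&\text{if $a$ is allowed},\\0&\text{otherwise}.\end{cases} \tag{13}$$
The conditions (12) respect degrees in $t$ and $y$ separately, so the choices $E=\mathbb R[Y]_j$ give the theorem.

**Part 2 (One wall).** We claim that the space of leading coefficients of $M_p$ at $a$ is $0$, $E^{\tau_p}$, or $E$, according as position $p$ is forbidden, tied, or free.

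Split $M_p$ according to the exponents outside positions $p,p+1$ and an eigenbasis of $\tau_p$ on $E$. This reduces the claim to scalar forms $h(u,v)$ of a fixed degree $\ell$, with $u>v$ in the monomial order, subject to
$$(u-v)^{k+1}\ \text{ divides }\ g:=h(u,v)-\varepsilon h(v,u),\qquad\varepsilon=\pm1 .$$
A nonzero $g$ vanishes on $u=v$ to odd order if $\varepsilon=1$, and to even order if $\varepsilon=-1$.

Suppose $h$ has leading monomial $u^bv^c$ with $b\le c$. Then $g$ has at most $2b+2$ terms, and it is nonzero unless $b=c$ and $\varepsilon=1$. By the Vandermonde determinant, a nonzero polynomial with at most $2b+2$ terms vanishes at $1$ to order at most $2b+1$. This excludes the leading monomials with

- $b<c$ and $2b+1\le k$, when $\varepsilon=1$;
- $b\le c$ and $2b\le k$, when $\varepsilon=-1$.

Conversely, expand $g$ in the basis $(u-v)^j(u+v)^{\ell-j}$. Divisibility imposes one linear condition for each $j\le\min(k,\ell)$ of the relevant parity. This equals the number of excluded monomials, so every other monomial does occur as a leading monomial. The claim follows, and so does the inclusion "$\subseteq$" in (13).

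Both sides of (13) are additive in $E$, and every irreducible representation occurs in the regular representation. It therefore suffices to prove equality of dimensions for $E=\mathbb R[S_n]$.

**Part 3 (Counting).** Regard each basis element $w$ of $\mathbb R[S_n]$ as a sequence of distinct labels, on which $\tau_p$ swaps positions $p$ and $p+1$. Identify $\sum_wh_w(t)\otimes w$ with the function equal to $h_w(x_w)$ on $C_w$. By Part 1, $\bigcap_pM_p$ becomes $(\mathcal S_n^k)_D$.

Order the basis $t^a\otimes w$ lexicographically, first by $a$ and then by $w$. By Part 2, $t^a\otimes w\in\operatorname{in}M_p$ exactly when $p$ is free, or $p$ is tied and $w(p)>w(p+1)$. Put $T=\bigcap_p\operatorname{in}M_p$. Each allowed $a$ occurs in $T$ exactly $n!/|W_a|=\dim E^{W_a}$ times. So it remains to show that
$$\operatorname{in}\bigcap_pM_p=T. \tag{14}$$

We first count $T$ over all degrees. Put $m=\lceil k/2\rceil$, and let $\chi=1$ for even $k$ and $\chi=0$ for odd $k$. An allowed exponent has a head of entries at least $m$, followed by a nonincreasing tail of entries less than $m$.

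Let $R$ be the set of labels in the head. Each label outside $R$ can receive any exponent below $m$, and these choices determine the order of the tail. The labels in $R$ can be put in any order. Their exponents are at least $m$, and at least $m+\chi$ at each ascent of that order.

Ascents and excedances are equidistributed over permutations (Stanley, 2012, Section 1.4). Writing $\operatorname{exc}\sigma=\#\{i:\sigma(i)>i\}$, the generating function of $T$ is thus
$$\frac1{(1-q)^n}\sum_{R\subseteq[n]}(1-q^m)^{n-|R|}\,q^{m|R|}\sum_{\sigma\in\operatorname{Sym}(R)}q^{\chi\operatorname{exc}\sigma}.$$
Fix $\sigma\in S_n$ and sum over the sets $R$ containing all points moved by $\sigma$. Each fixed point contributes $(1-q^m)+q^m=1$. The generating function becomes
$$\frac{\sum_\sigma q^{\,m\,\#\{i:\sigma(i)\ne i\}+\chi\operatorname{exc}\sigma}}{(1-q)^n}=\frac{\sum_\sigma q^{\deg_k\sigma}}{(1-q)^n}. \tag{15}$$

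**Part 4 (Three points).** Let $n=3$ and $e=k+1$. After splitting off the variable $x_1+x_2+x_3$, we have splines on the six sectors cut from a plane by three lines $\ell_i=0$.

Such a spline is given by its polynomial on one sector and by jumps $\ell_i^eg_i$ and $\ell_i^eg_i'$ across the two rays of each line. The only constraint is
$$\sum_{i=1}^3\ell_i^e(g_i+g_i')=0 .$$
In degree $j$, the first polynomial contributes $j+1$ dimensions, and the $g_i$ contribute $3(j-e+1)_+$. By rank–nullity, the sums $g_i+g_i'$ contribute at least
$$(2j+2-3e)_+=\big(j+1-\lfloor3e/2\rfloor\big)_++\big(j+1-\lceil3e/2\rceil\big)_+ .$$
Hence the Hilbert series of $\mathcal S_3^k$ is coefficientwise at least
$$\frac{1+3q^e+q^{\lfloor3e/2\rfloor}+q^{\lceil3e/2\rceil}}{(1-q)^3}.$$
This is (15) for $n=3$. The inclusion "$\subseteq$" in (14) is automatic, so (14) holds for $n=3$.

**Part 5 (Any number of points).** We check the hypothesis of Lemma 3.

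If $p'=p+1$, fix the exponents and labels outside positions $p,p+1,p+2$. This splits $M$, $M_p$, and $M_{p'}$ into ordered copies of the three-point case, where Part 4 applies.

If $|p-p'|\ge2$, fix the exponents and labels outside the two pairs of positions. Also fix the label set and total exponent of each pair. On each resulting block $B\otimes B'$, the two subspaces have the form $A\otimes B'$ and $B\otimes A'$. Their intersection is $A\otimes A'$. The leading element of a tensor product is the product of the leading elements, so the hypothesis holds here too.

Lemma 3 gives (14), and hence (13). □

## D Proof of Theorem 5

Formula (4) follows from (14) and (15). It remains to show that $\mathcal S_n^k$ is a graded free module over $S=\mathbb R[x_1,\dots,x_n]$, since (4) then determines the degrees of a basis.

Keep the regular representation from Appendix C, and sum over all degrees. Then $M=\bigoplus_wS\,[w]$ is the module of piecewise polynomials, where $[w]$ is the indicator of $C_w$. Each $M_p$ is a submodule.

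**Part 1 (An exact complex).** For a basis element $u$, let $J(u)=\{p:u\in\operatorname{in}M_p\}$. Lemma 3, applied to this subfamily, gives a vector $e_u\in\bigcap_{p\in J(u)}M_p$ with leading element $u$. These vectors form a real basis of $M$. Counting dimensions in each degree shows that $M_p$ is spanned by the $e_u$ with $p\in J(u)$.

Put
$$K^j=\bigoplus_{J\subseteq[n-1],\ |J|=j}M\Big/\sum_{p\in J}M_p .$$
The quotient maps, with simplicial signs, give a complex of $S$-modules
$$0\to\mathcal S_n^k\to K^0\to K^1\to\dots\to K^{n-1}\to0. \tag{16}$$
As a complex of vector spaces, it splits over the basis $e_u$. If $J(u)=[n-1]$, the summand is the identity map on a line in $\mathcal S_n^k\subseteq K^0$. Otherwise it is the augmented cochain complex of the simplex on $[n-1]\setminus J(u)$, which is exact. Hence (16) is exact.

**Part 2 (Projective dimensions).** The module $M_p$ is generated by the elements
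$$[w]+[w\tau_p]\qquad\text{and}\qquad(x_{w(p)}-x_{w(p+1)})^{k+1}[w].$$
Each coset of $\langle\tau_p:p\in J\rangle$ corresponds to an ordered partition of the labels into $n-|J|$ blocks. Modulo the first family of elements, the generators in a coset are identified up to the sign character.

It follows that $M/\sum_{p\in J}M_p$ is a direct sum of modules $S/I$, one for each coset. Here $I$ is generated by the $(x_i-x_{i'})^{k+1}$ with $i,i'$ in a common block. These are polynomials in $|J|$ independent linear forms. Hilbert's syzygy theorem in those variables, followed by extension of scalars, gives projective dimension $\operatorname{pd}_S(S/I)\le|J|$. Hence $\operatorname{pd}_SK^j\le j$.

Let $Z^j$ be the kernel of the map out of $K^j$. Then $Z^{n-1}=K^{n-1}$, and (16) gives exact sequences
$$0\to Z^j\to K^j\to Z^{j+1}\to0 .$$
Descending induction yields
$$\operatorname{pd}Z^j\le\max\{\operatorname{pd}K^j,\ \operatorname{pd}Z^{j+1}-1\}\le j .$$
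Thus $\mathcal S_n^k=Z^0$ is a finitely generated graded projective $S$-module, and is therefore free with a homogeneous basis. □
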